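# A strongly polynomial algorithm for linear and convex quadratic optimization over cones given by oracles, under a condition on optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem $\min\{\frac12x^TQx+c^Tx : Ax=b,\ x\in K\}$, where $K$ is a closed convex cone given by a separation oracle, $A$, $b$, $c$ are arbitrary real data, and $Q$ is real and positive semidefinite. Suppose that some optimal solution is a nonnegative combination, with unknown real coefficients, of integer vectors of $K$ of norm at most $2^\varphi$. We show that an optimal solution can then be found deterministically with a number of arithmetic operations and oracle calls polynomial in the dimensions and in $\varphi$. The cone need not be polyhedral. In particular, linear and convex quadratic optimization over any well-described polyhedron, intersected with any number of real linear constraints, is strongly polynomial. The main tool extends the recent price search of OpenAI from coordinate scalings to weighted chains in an arbitrary lattice of polynomial height.

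**Keywords:** Linear programming, convex quadratic programming, separation oracle, ellipsoid method, strongly polynomial algorithm.

## 1 Introduction

This paper gives a strongly polynomial algorithm for optimization problems with two kinds of constraints. The explicit constraints and the convex quadratic objective have arbitrary real coefficients. The implicit constraints form a closed convex cone $K$ given by a separation oracle. Our only further assumption is that some optimal solution is a nonnegative combination of integer vectors of $K$ of known polynomial binary size. The assumption holds automatically for the rational polyhedra of combinatorial optimization.

Chubanov [3] showed that a linear program is solvable in strongly polynomial time if the orders of magnitude of the nonzero components of an optimal solution are known. His paper raises two further issues. One is whether the ellipsoid method admits such a bound; he obtains one for feasibility problems with 0-1 solutions and explains why the argument goes no further. The other is the extension of his scaling procedure to general convex sets.

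OpenAI [16] has since solved Smale's 9th problem by a strongly polynomial algorithm for all explicitly given linear programs; see Li, Tang, and Fang [13] for a faster version. That algorithm searches for one scale per inequality. It therefore does not apply to the problems for which the ellipsoid method is needed, where the inequalities are too many to list. An extended formulation need not help, as the matching polytope shows [17].

For well-described polyhedra given by oracles, Frank and Tardos [9] allow an arbitrary linear objective but no arbitrary constraints. Norton, Plotkin, and Tardos [15] add a fixed number of side constraints. The bounds of Dadush, Végh, and Zambelli [6] depend on a condition number of the constraints. Jiang [11] treats convex functions whose minimizers are rational of small size. In our problem the optimal solutions can have arbitrary real components. For quadratic objectives, Cui, Li, and Miao [5] extend the theorem of Tardos [20] to the separable case. We know of no published strongly polynomial algorithm for general convex quadratic programming, even with explicit constraints.

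Our algorithm searches for a weighted chain of rational subspaces in place of a diagonal scaling. There are exponentially many candidate subspaces, and a rescaling step returns new subspaces instead of a vector of signs. We convert a returned subspace into a sign by comparing its dimension with the midpoint of an interval of dimensions. If this sign is misleading, the affected part of the solution lies in an interval of at most half the length. We show that a recursive search can absorb such events at polynomial cost.

Several ingredients come from earlier work. The recursion with weighted experts, pivots, and medians is due to OpenAI [16], who build on Soleymani and Farina [19]; see also [1, 4, 8]. Our version is adapted from the accounts in [1, 4]. The compression of logarithms through a dissociated set of minors also comes from [16], as described in [13]. Halving a rank at each step is a familiar device in communication complexity [14, 21]. We prove the versions of these tools that we need. The algorithm of [16] itself is used only in the last step, on an explicit linear program.

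The paper is organized as follows. Section 2 formulates the problem, collects the tools, and gives the general search algorithm. Section 3 develops the rescaling step and proves the main result, Theorem 3.2.

## 2 Formulation of the problem and preliminaries

Norms are Euclidean unless indicated otherwise, and $\log$ is the binary logarithm.

### 2.1 Formulation of the problem

We consider

$$\min\{\tfrac12x^TQx+c^Tx : Ax=b,\ x\in K\}. \tag{2.1}$$

Here $A$ is a real $m\times n$ matrix and $Q$ is a real symmetric positive semidefinite matrix. The closed convex cone $K\subseteq\mathbb R^n$ is given by an oracle. For a rational $x$, the oracle either confirms that $x\in K$ or returns a rational $g$ with $g^Tx>0\ge g^Tv$ for all $v\in K$. As usual, the size of the answer is polynomially bounded in the size of the query.

Let a positive integer $\varphi$ be given, and put

$$\Delta=2^\varphi,\qquad \Gamma=2^n\Delta,\qquad X=\{v\in K\cap\mathbb Z^n:\|v\|\le\Delta\}.$$

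Our condition on optimal solutions is:

**(I)** Problem (2.1) has an optimal solution in $\operatorname{cone}(X)$.

The set $X$ is not listed, and nothing is known about the coefficients of the combination. The following are special cases.

(i) If $K=\mathbb R^n_+$, then (I) holds whenever an optimal solution exists.

(ii) The same is true, for a suitable polynomially bounded $\varphi$, for the cone over a well-described polyhedron, such as a matching, matroid intersection, or subtour elimination polytope.

(iii) If $K$ is the cone of positive semidefinite matrices, then (I) holds, for example, when some optimal solution is a mixture of matrices $zz^T$ with $z$ a $\pm1$ vector.

A rational object is *short* if its binary size is polynomial in $n$ and $\varphi$. We call an algorithm *strongly polynomial* if:

- it makes a number of arithmetic operations, comparisons, and oracle calls polynomial in $n,m,\varphi$;
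- all oracle queries are short;
- for rational data, all intermediate numbers have size polynomial in the input size and $\varphi$.

### 2.2 Ellipsoids, lattices, and signs of linear forms

The first lemma is the central-cut ellipsoid method [10, Theorem 3.2.1], followed by the choice of a thin direction of the last ellipsoid.

**Lemma 2.1** *Suppose that a routine, given a rational query $z\in\mathbb R^n$, either accepts it or returns a cut $g^T(z'-z)\le0$ with rational $g\ne\mathbf 0$. Given $H$ and $\varepsilon$, in polynomial time we either reach an accepted query or find a rational $g_0$ with $\|g_0\|_\infty=1$ such that $g_0^Tz'$ varies by at most $\varepsilon$ over the points of norm at most $H$ satisfying all cuts. The size of each query is polynomial in $n$, $\log H$, and $\log(1/\varepsilon)$, independently of the cuts.*

**Lemma 2.2** *Given a rational subspace $V\subseteq\mathbb R^n$, a rational vector $g$, and $\Delta\geq1$, we can find in polynomial time independent integer vectors $w\in V$ with $\|w\|,|g^Tw|\le2^n\Delta$ whose span contains every integer $v\in V$ with $\|v\|,|g^Tv|\le\Delta$.*

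**Proof.** Compute a reduced basis [12] of the lattice $\{(v,g^Tv):v\in V\cap\mathbb Z^n\}$. Let $j$ be the last index whose Gram–Schmidt vector has norm at most $\sqrt2\Delta$, or $j=0$ if there is none. Every lattice vector outside the span of the first $j$ basis vectors is longer than $\sqrt2\Delta$. These $j$ vectors have norm at most $2^{(n-1)/2}\sqrt2\Delta$. ∎

Denote this span by $\operatorname{red}(V,g)$. By Cramer's rule, an integer vector of norm at most $\Gamma$ has coefficients of absolute value at most $\Gamma^n$ with respect to independent integer vectors of norm at most $\Gamma$. Consequently,

$$w\in V\cap\mathbb Z^n,\quad \|w\|\le\Gamma,\quad |g^Tw|>n\Gamma^{n+1}\quad\Longrightarrow\quad \operatorname{red}(V,g)\ne V. \tag{2.2}$$

Write $t\sim_Mt'$ if $k^Tt$ and $k^Tt'$ have the same sign for every integer vector $k$ with $\|k\|_1\le M$.

**Lemma 2.3 (Frank and Tardos [9])** *For $t\in\mathbb R^l$ and an integer $M$, an integer vector $t'\sim_Mt$ of size polynomial in $l$ and $\log M$ can be found in polynomial time. It suffices to access $t$ through signs of integer linear forms of polynomial size.*

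For the last sentence, recall that their algorithm repeatedly normalizes a residual vector whose entries are such forms. It needs only the zero entries, a largest entry, and polynomially many bits of the normalized vector. These are found by comparisons and bisection.

**Lemma 2.4** *If $t\sim_{M'}t'$ with $M'=(j+1)M^{j+1}$, then for every $y\in\mathbb R^j$ there is $y'\in\mathbb R^j$ with $(t,y)\sim_M(t',y')$.*

**Proof.** The requirement on $y'$ is a system of strict and weak linear inequalities. If it is infeasible, then by Motzkin's transposition theorem [18] a nonnegative combination of its rows eliminates $y'$ and gives a false inequality in $t'$. We may take an extreme ray of the cone of eliminating combinations. It uses at most $j+1$ rows, with integer multipliers at most $M^j$. The resulting inequality has coefficient norm at most $M'$ and is true for $t$. Hence it is true for $t'$, a contradiction. ∎

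### 2.3 Generating columns

**Lemma 2.5** *Given a rational $s$, in polynomial time we can either find an integer vector $w\in K$ with $s^Tw<0$ or certify that $s^Tv\ge0$ for all $v\in X$. The size of $w$ is bounded by a polynomial in $n$ and $\varphi$ that does not depend on $s$.*

**Proof.** Maintain a subspace $V$ containing every $v\in X$ with $s^Tv<0$, together with a basis $B$ of integer vectors of norm at most $\Gamma$. Start with $V=\mathbb R^n$. If $s\perp V$, we are done.

Otherwise apply Lemma 2.1 to the coordinates $z$ of $w=Bz$, with $H=n\Gamma^n$ and $\varepsilon=1/(n\Gamma^{n+1})$. Accept $z$ if $w\in K$ and $s^Tw<0$, and return an integer multiple of $w$. If $z$ is not accepted, cut by $s$ or by the answer of the oracle.

The origin and all the vectors $v$ in question satisfy these cuts. So if nothing is accepted, these vectors have $|g_0^Tz|\le\varepsilon$. Choose $g$ with $g^TBz=\Delta g_0^Tz/\varepsilon$ and replace $V$ by $\operatorname{red}(V,g)$. By (2.2), the dimension drops. ∎

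The vectors $w$ returned by this lemma are called *columns*. We write $C$ for the set of all columns generated during a computation. Columns belong to $K$, but need not belong to $\operatorname{cone}(X)$.

**Lemma 2.6** *Given a rational system $\sum_{k=1}^nG_kw_k\le h$, in polynomial time we can either find a solution with all $w_k\in\operatorname{cone}(C)$, or find $y\ge\mathbf 0$ with $y^Th<0$ and $y^TG_kv\ge0$ for all $k$ and all $v\in X$.*

**Proof.** Run the nonemptiness algorithm for well-described polyhedra [10, Theorem 6.4.1] on the constraints $y\ge\mathbf 0$, $y^Th\le-1$, and $y^TG_kw\ge0$. Separate the last family by Lemma 2.5. Test in the same way any point that the algorithm outputs, and stop as soon as a point passes all tests.

If no point passes, all answers are correct for the polyhedron defined by the generated columns. The algorithm cannot have output a point of this polyhedron, so the polyhedron is empty. By Farkas' lemma the system has a solution over these columns, and we find one by a polynomial algorithm for rational linear programs. ∎

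### 2.4 General algorithm for finding a separating element

Let $\mathcal L$ be a partially ordered set with least element $\bot$, greatest element $\top$, least upper bounds $\vee$, and a strictly increasing rank $\operatorname{rk}:\mathcal L\to\{0,\dots,n\}$. An operation $\wedge$ returns some common lower bound of two elements. We do not require it to be the greatest one.

A *feature* $f$ consists of a sign $h_f$, an element $Z_f$, and an integer *demand* $a_f\in[1,R]$.

- If $h_f=1$, then $Y$ *serves* $f$ when $Z_f\le Y$. We require that $Z_f\ne\bot$, and that $Y\wedge Y'$ serves $f$ whenever $Y$ and $Y'$ do.
- If $h_f=-1$, then $Y$ serves $f$ when $Y\le Z_f$. We require that $Z_f\ne\top$.

A *hypothesis* is a nonempty set of at most $N$ features. It is unknown to the algorithm.

A *scaling* $p$ is a finite list of pairs $(Y_i,q_i)\in\mathcal L\times\frac12\mathbb Z$ with some $Y_i=\top$. It defines the chain $p(u)=\bigvee\{Y_i:q_i\ge u\}$, and so can be stored as at most $n$ pairs. The *deficit* of $f$ at $p$ is

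$$a_f-\max\{u:p(u)\text{ serves }f\}\ \ \text{if }h_f=1,\qquad a_f+\max\{u:p(u)\text{ does not serve }f\}\ \ \text{if }h_f=-1.$$

Let $\Phi(p)$ be the largest deficit in the hypothesis. Then

$$a_f-h_fu>\Phi(p)\quad\Longrightarrow\quad p(u)\text{ serves }f. \tag{2.3}$$

A *rescaling routine* receives a scaling $p$ and returns a scaling $p'$. A hypothesis is *consistent* with a run if $\Phi(p')\le\Phi(p)-1$ for every call in that run. Simple iteration would need about $R$ calls to reach $\Phi\le0$.

**Theorem 2.1** *There is a deterministic algorithm that returns an element serving every feature of every consistent hypothesis. The numbers of calls to the rescaling routine, of evaluations of $\vee$, $\wedge$, $\operatorname{rk}$, and of other bit operations are polynomial in $n$, $N$, and $\log R$.*

The rest of this subsection proves the theorem.

**Medians.** Call $Y$ *good for* $(u,\theta)$ if it serves all positive features with $a_f-u\ge\theta$ and all negative features with $a_f+u>\theta$. Then $\Phi(p)\le\theta$ if and only if $p(u)$ is good for $(u,\theta)$ for every $u$.

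Let $P$ be a left-continuous step function on $(-R,R]$ with half-integral breakpoints. We *assemble* it into the scaling consisting of $(\top,-R)$ and the pairs $(P(u),u)$ at the right endpoints of its steps. If $\theta\ge0$ and every $P(u)$ is good for $(u,\theta)$, the assembled scaling has $\Phi\le\theta$.

Take a monotone circuit of quadratic size for the majority of an odd number of bits, and evaluate it in $\mathcal L$ with $\vee$ and $\wedge$. By induction over the gates, its output serves every feature served by a majority of its inputs. The *median* of scalings $p_1,\dots,p_r$ is obtained by applying this circuit to $p_1(u),\dots,p_r(u)$ and assembling. If a majority of them have $\Phi\le\theta$, where $\theta\ge0$, then so does the median.

**Covers.** A *cover* consists of intervals $[L_\nu,U_\nu]$, called *cells*, and a formula $\Psi$ in $\vee$ and $\wedge$ with one variable $X_\nu$ per cell. The *length* of a cell is $\ell_\nu=\operatorname{rk}U_\nu-\operatorname{rk}L_\nu$. In the analysis, each feature has *copies* $\gamma=(f,\nu)$ in some cells. We maintain two properties.

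**(C1)** For a copy $(f,\nu)$ with $h_f=1$, the element $U_\nu$ serves $f$ and $L_\nu$ does not. For $h_f=-1$ the reverse holds. In particular $\ell_\nu\ge1$.

**(C2)** If $X_\nu$ serves $f$ for every copy $(f,\nu)$ of $f$, then $\Psi(X)$ serves $f$.

Initially there is one cell $[\bot,\top]$, the formula is its variable, and each feature has one copy.

Let $Y\in[L_\nu,U_\nu]$. Its *sign* is $\sigma=-1$ if $\operatorname{rk}Y-\operatorname{rk}L_\nu\le\ell_\nu/2$, and $\sigma=1$ otherwise. To *split* $\nu$ by $Y$, keep the cell $\nu$ and add a cell $\nu'$ as follows.

- If $\sigma=-1$, let $\nu'$ be $[L_\nu,Y]$ and substitute $X_\nu\vee(X_{\nu'}\wedge Y)$ for $X_\nu$.
- If $\sigma=1$, let $\nu'$ be $[Y,U_\nu]$ and substitute $X_\nu\wedge(X_{\nu'}\vee Y)$ for $X_\nu$.

In both cases $\ell_{\nu'}\le\ell_\nu/2$. A copy in $\nu$ with $h_f\ne\sigma$ moves to $\nu'$ if $Y$ serves $f$, and stays otherwise. A copy with $h_f=\sigma$ stays, and produces an additional copy in $\nu'$ if $Y$ does not serve $f$.

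These rules preserve (C1). To check (C2), let $\sigma=-1$. A positive feature is served by $X_\nu$ if its copy stays, and by $X_{\nu'}\wedge Y$ if its copy moves. A negative feature is served by $X_\nu$ and by at least one of $X_{\nu'}$ and $Y$. In every case the substituted expression serves the feature. The case $\sigma=1$ is dual.

Each cell also carries a *history*, a list of half-integers. A new cell inherits the history of the cell from which it is split.

**Experts.** Fix the constants

$$J=48,\qquad k=2^{19}+1,\qquad \eta=2^{-14},\qquad \lambda=1+\eta,\qquad \omega=1-\eta/4.$$

Put $c_1=\ln\big(4(k+2)(k+1)^{J+1}\big)$, and let $r$ be an odd constant with $r/4\ge2c_1+3^{J+5}$. Let $d^*$ be the least odd integer with $Nn^{40}\omega^{d^*}<1$. Let $r_0$ be the least odd integer greater than $8(J+1)\ln(2R)$.

A *bid* is a triple $(\nu,h,a)$ of a cell, a sign, and an integer in $[1,R]$. Given a vector $y$ indexed by the cells, its *value* is $a-hy_\nu$. We identify a copy $(f,\nu)$ with the bid $(\nu,h_f,a_f)$.

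An *expert* $e=(\theta;\beta_0,\dots,\beta_J)$ consists of an integer threshold $\theta\ge0$ and $J+1$ bids. Its *options* are $\beta_1,\dots,\beta_J$ and abstention, which has value $\theta$. Let $\operatorname{val}_e(y)$ be the largest value of an option.

For a sign vector $\sigma$, the bid $(\nu,h,a)$ gains $h\sigma_\nu$ and abstention gains $0$. Let $g_e(y,\sigma)$ be the least gain among the options of largest value. This is minus the derivative of $\operatorname{val}_e$ at $y$ in direction $\sigma$.

A call of the following algorithm receives a cover and a *wealth* $w(e)\ge0$ for each expert. It returns a scaling and a *multiplier* $G(e)>0$ for each expert. At the root, each of the $(2R)^{J+1}$ experts with threshold $0$ has wealth $1$, and all others have wealth $0$.

**Algorithm 2.1** (a call at depth $d$)

**if** $d=d^*$, let $y_\nu$ be the median of the history of $\nu$. Let $P(u)=\Psi(X)$, where $X_\nu=\top$ if $y_\nu\ge u$ and $X_\nu=\bot$ otherwise. Return the assembled scaling and $G\equiv1$.

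**else** perform the following *trial* $r$ times ($r_0$ times if $d=0$), always starting from the cover received.

1. Set $G_0\equiv1$. For $i=1,\dots,k$, perform a *probe*:
   - Find a half-integral minimizer $y^i$ of $\sum_ew(e)G_0(e)\operatorname{val}_e(y)$ with $\|y^i\|_\infty\le R$.
   - Make a call at depth $d+1$ with $y^i$ appended to the histories. Pass its scaling to the rescaling routine, and let $p^i$ be the answer.
   - For each cell, set $Y^i_\nu=(p^i(y^i_\nu)\wedge U_\nu)\vee L_\nu$, and let $\sigma^i_\nu$ be its sign.
   - Multiply $G_0(e)$ by $1+g_e(y^i,\sigma^i)/128$.
2. Append the coordinatewise median of $y^1,\dots,y^k$ to the histories. Split each cell $\nu$ of the received cover successively by $Y^1_\nu,\dots,Y^k_\nu$. Make a *final call* at depth $d+1$. Its scaling is the result of the trial.
3. Multiply $w(e)$ by
$$\mu(e)=\frac45+\frac{G_0(e)+G_1(e)+\dots+G_{k+1}(e)}{5(k+2)}.$$

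Return the median of the results of the trials, and the product $G$ of their factors $\mu$.

In each recursive call, an expert divides $w(e)$ equally among its *offspring*. For $1\le i\le k+1$, the number $G_i(e)$ is the average multiplier returned to its offspring by the $i$th call.

- In probe $i$ there are two offspring. One is $e$ itself. The other is $e$ with its threshold reset to $\max(0,\lceil\text{value of }\beta_0\text{ at }y^i\rceil)$.
- In the final call the threshold is kept, and each bid either stays in its cell or moves to one of the $k$ cells split from it. This gives $(k+1)^{J+1}$ offspring.

Clipping $y$ to $[-R,R]$ increases no $\operatorname{val}_e$, so $y^i$ is a global minimizer. Hence $\sum_ew(e)G_0(e)g_e(y^i,\sigma^i)\le0$. Induction on the recursion now gives, for the wealth received by any call,

$$\sum_ew(e)G(e)\le\sum_ew(e). \tag{2.4}$$

**Analysis.** Fix a run and a consistent hypothesis. For a copy $\gamma=(f,\nu)$, call a history entry $y$ *bad* at threshold $\theta$ if $a_f-h_fy>\theta$. Let $\operatorname{bal}_\theta(\gamma)$ be the number of bad entries minus the number of other entries.

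Let $\theta\ge0$ be an integer and $\pi$ a probability distribution on the copies. A call at depth $d$ is *valid for* $(\theta,\pi)$ if

$$\ell_\nu^{40}\lambda^{\operatorname{bal}_\theta(\gamma)}\le Nn^{40}\omega^d\,\pi(\gamma)\quad\text{for all copies }\gamma=(f,\nu). \tag{2.5}$$

It *fails* at $\theta$ if its scaling has $\Phi>\theta$. The root is valid for threshold $0$ and the uniform distribution.

A copy $(f,\nu)$ is *captured* in a trial if, for some $i$, the element $Y^i_\nu$ serves $f$ but $\sigma^i_\nu\ne h_f$. A captured copy leaves its cell in step 2.

**Lemma 2.7** *Let a call be valid for $(\theta,\pi)$. Consider one of its recursive calls, with appended vector $y$, and an integer $\theta'\ge\theta$. Assume that either*

*(a) the copies of value greater than $\theta'$ at $y$ have $\pi$-mass at most $1/4$, or*

*(b) it is a final call and the captured copies have $\pi$-mass at least $2\eta$.*

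*Then the recursive call is valid for some $(\theta',\pi')$ in which the descendants of each copy $\gamma$ have total mass at most $3\pi(\gamma)$.*

**Proof.** Let $\gamma'$, in cell $\nu'$, descend from $\gamma$, in cell $\nu$. Give it the mass $\pi(\gamma)\lambda^{\pm1}(\ell_{\nu'}/\ell_\nu)^{40}/\omega$, with exponent $+1$ exactly when the new history entry is bad at $\theta'$. These masses satisfy (2.5) at depth $d+1$, because raising the threshold does not increase the balance.

Before division by $\omega$, copies in new cells have total mass at most $\lambda k2^{-40}\le\eta/8$. Copies in old cells have total mass at most

$$\lambda/4+3/(4\lambda)\le1-3\eta/8\ \text{ in case (a)},\qquad \lambda(1-2\eta)\le1-\eta\ \text{ in case (b)}.$$

After division the total is therefore at most $1$. Distribute the missing mass in proportion to $\pi$, using one descendant of each copy. The descendants of $\gamma$ then have mass at most $((\lambda+\eta/8)/\omega+1)\pi(\gamma)\le3\pi(\gamma)$. ∎

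Let $\gamma_0,\dots,\gamma_J$ be independent samples from $\pi$, and let $\beta$ be any fixed bid. For a function $F$ on experts, put

$$\langle F\rangle=\mathbb E\,F(\theta;\beta,\gamma_1,\dots,\gamma_J)+\mathbb E\,F(0;\gamma_0,\dots,\gamma_J).$$

**Lemma 2.8** *Suppose that a call is valid for $(\theta,\pi)$ and fails at $\theta$. Then $d<d^*$. Moreover, if the call makes $r'$ trials, then $\langle\ln G\rangle\ge r'/4$ for every $\beta$.*

**Proof.** At depth $d^*$, inequality (2.5) gives every copy a negative balance. The median of its history is then not bad. By (C2), every $P(u)$ is good for $(u,\theta)$, and the call does not fail.

For $d<d^*$ we use induction from the leaves. In a trial, write $\ln\mu=\ln(4/5)+F$. Then $F\ge0$. Also $F(e)\ge\ln G'(e')-c_1$ whenever $e'$ is an offspring of $e$ in a recursive call with multiplier $G'$. We claim that

$$\langle F\rangle\ge3/2\quad\text{whenever the result of the trial has }\Phi>\theta. \tag{2.6}$$

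A majority of the trials have such a result. So (2.6) gives $\langle\ln G\rangle\ge2r'\ln(4/5)+3r'/4\ge r'/4$.

To prove (2.6), first suppose that some recursive call of the trial satisfies (a) or (b) of Lemma 2.7 with $\theta'=\theta$, and fails at $\theta$. The induction hypothesis and the bound on $\pi'$ give

$$r/4\le2c_1+3^{J+1}\langle F\rangle,$$

which implies (2.6). From now on, assume that there is no such call.

Call a probe *light* if the copies of value greater than $\theta$ at $y^i$ have mass at most $1/16$, and *heavy* otherwise. By our assumption, the call in a light probe does not fail at $\theta$.

The final call does fail, so the captured copies have mass less than $2\eta$. Moreover, more than $k/16$ probes are heavy. Otherwise the mass above $\theta$ would average at most $1/8$ over the probes. It would then be at most $1/4$ at the median of the $y^i$, and (a) would hold for the final call.

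Consider a heavy probe. Let $s(\gamma)$ be the value of $\gamma$ at $y^i$, and let $\theta^*$ be the value of $\Phi$ for the scaling returned by the recursive call. Define

$$T=\big\{\gamma:\pi\{\gamma':s(\gamma')>s(\gamma)\}\le1/16\big\},\qquad T^-=\{\gamma\in T:\lceil s(\gamma)\rceil<\theta^*\}.$$

Then $\pi(T)>1/16$, and $s>\theta$ on $T$.

Suppose that $\pi(T^-)\ge1/32$. For each $\gamma_0\in T^-$, the recursive call satisfies (a) with $\theta'=\lceil s(\gamma_0)\rceil$ and fails at $\theta'$. Apply the induction hypothesis with the fixed bid $\gamma_0$. The expert $(\theta';\gamma_0,\gamma_1,\dots,\gamma_J)$ is the reset offspring of $(0;\gamma_0,\dots,\gamma_J)$. Averaging over $\gamma_0\in T^-$ according to $\pi$ gives

$$r/4\le2c_1+(32\cdot3^J+3^{J+1})\langle F\rangle,$$

and again (2.6) follows.

It remains to treat the case in which $\pi(T\setminus T^-)>1/32$ in every heavy probe. By consistency and (2.3), the element $p^i(y^i_\nu)$ serves every copy in $\nu$ of value greater than $\theta^*-1$. By (C1), so does $Y^i_\nu$. Such a copy gains $+1$ unless it is captured.

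Consider the expert $(\theta;\beta,\gamma_1,\dots,\gamma_J)$, and suppose that none of its samples is captured. In a light probe $\theta^*\le\theta$, so its gain is nonnegative. In a heavy probe its gain is $1$ if some sample lies in $T\setminus T^-$. The probability that no sample lies there is at most $(31/32)^{48}<1/4$. The probability that some sample is captured is less than $2J\eta$.

The expected gains in the $k$ probes therefore sum to at least

$$\frac k{16}\cdot\frac12-4J\eta k\ge\frac k{64}.$$

Since $\ln(1+g/128)\ge g/128-2^{-14}$ for $|g|\le1$, the expectation of $\ln G_0$ is at least $2^{-14}k\ge32$. Finally, $F\ge\ln G_0-\ln(4(k+2))\ge\ln G_0-15$. This proves (2.6). ∎

**Proof of Theorem 2.1.** By (2.4), every expert with threshold $0$ has $G\le(2R)^{J+1}$ at the root. Thus $\langle\ln G\rangle<r_0/4$, and by Lemma 2.8 the root does not fail at $0$. Its scaling $p$ has $\Phi(p)\le0$, so $p(0)$ serves every feature by (2.3).

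The depth is $O(\log(nN))$. Below the root, the branching and the growth factor of the covers are constant. Hence the number of calls and the sizes of the formulas are polynomial.

The experts are handled implicitly. Keep experts with different lines of descent separate. An expert is then given by its demand vector $a\in\{1,\dots,R\}^{J+1}$ and by one of polynomially many *types*. A type records the signs and the successive choices of offspring. For a given type the threshold is $0$ or $\max(0,a_0+\text{constant})$.

Each gain depends only on comparisons of numbers $a_i$ and $a_i-a_j$ with constants. So the wealth of each type is constant on the faces of an arrangement of polynomially many hyperplanes in the fixed dimension $J+1$. Each wealth is given by an arithmetic formula of polynomial size and therefore has polynomial binary size.

In fixed dimension we can enumerate the faces and count their integer points in polynomial time [2]. Sums of a coordinate over these points are counts in one more dimension. We can thus evaluate the objective in step 1, and a subgradient, at any rational $y$.

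The ellipsoid method [10] now finds an optimal vertex of its epigraph over the box $[-R,R]$. The vector $y$ of such a vertex is determined by equations of the forms $\pm y_\nu\pm y_{\nu'}=\text{integer}$ and $y_\nu=\text{integer}$. It is therefore half-integral. ∎

## 3 Strongly polynomial algorithm

### 3.1 Basic idea

Let

$$\mathcal M=\{(x,s):Ex+Fs=d\},$$

where $(E\mid F)$ is a real $n\times2n$ matrix of rank $n$. Assume that $\mathcal M$ is *monotone*, that is, $(x-x')^T(s-s')\ge0$ for any two of its points. For (2.1), when $Ax=b$ is solvable, we will use

$$\mathcal M(Q,c)=\{(x,s):Ax=b,\ s-Qx-c\in\operatorname{im}A^T\}.$$

Gaussian elimination puts this set into the required form.

A pair $(x^*,s^*)\in\mathcal M$ is a *target* of a computation if

$$x^*\in\operatorname{cone}(X),\qquad w^Ts^*\ge0\ \text{ for all generated columns }w,\qquad (x^*)^Ts^*\le0.$$

Our aim is a subspace $Y$ with $x^*\in Y$ and $s^*\perp Y$ for every target. The zero target needs no attention, so we exclude it below.

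Let $\mathcal L$ consist of the subspaces spanned by integer vectors of norm at most $\Gamma$. The rank is the dimension, the join is the sum, and $Y\wedge Y'=\operatorname{red}(Y\cap Y',\mathbf 0)$. A target determines at most $2n$ features as follows.

Write $x^*=\sum_i\mu_iv_i$ with at most $n$ terms, where $\mu_i>0$ and $\mathbf 0\ne v_i\in X$. The line through $v_i$ gives a positive feature of *magnitude* $\mu_i$. Lemma 2.2 guarantees the property required of $\wedge$.

For $j=1,\dots,n$, put $Z_j=\operatorname{span}(g_1,\dots,g_{j-1})$. Here $g_j$ is chosen to minimize $|g^Ts^*|$ over the integer vectors $g\notin Z_j$ of norm at most $\Gamma$. Let $\kappa_j=|g_j^Ts^*|$. These numbers are nondecreasing. Each $Z_j$ with $\kappa_j>0$ gives a negative feature of magnitude $\kappa_j$. The first such $Z_j$ is orthogonal to $s^*$.

A subspace serving all these features is therefore the one we seek. No rationality assumption on $s^*$ is involved. Section 3.2 constructs the rescaling routine. Section 3.3 replaces the logarithms of the magnitudes by short demands.

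### 3.2 Basic procedure

Let $B$ be a nonsingular integer matrix with columns $B_1,\dots,B_n$ of norm at most $\Gamma$. Put $V_k=\operatorname{span}(B_1,\dots,B_k)$, and let $u_1\ge\dots\ge u_n>0$ be real weights. For the features of a target, define

$$k(i)=\min\{k:v_i\in V_k\},\qquad k'(j)=\min\{k:V_k\not\subseteq Z_j\},$$

$$\rho=\max\big(\max_i\mu_i/u_{k(i)},\ \max_j\kappa_ju_{k'(j)}\big).$$

Let $\psi$ be a sufficiently large polynomial in $n$ and $\varphi$. Call a nonzero number *admissible* if it is a quotient of the values of two integer polynomials in the entries of $E,F,d$, each of degree at most $\psi$ and with coefficient 1-norm at most $2^\psi$.

For an admissible $\alpha$, a *measurement* is a short approximation, with error at most $2^{-\psi}$, of

$$\min\{|\alpha|\,u_k^{\pm1}u_l^{\pm1},\ 2^\psi\}.$$

**Lemma 3.1** *There is a strongly polynomial procedure, accessing $u$ only through measurements, that finds subspaces $Y_k\subseteq V_k$ in $\mathcal L$ such that for every target:*

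*(a) if $\mu_i/u_{k(i)}\ge\rho/8$, then $v_i\in Y_{k(i)}$;*

*(b) if $\kappa_ju_k\ge\rho/8$, then $Y_k\subseteq Z_j$.*

**Proof.** *Scaled data.* Let $D=\operatorname{diag}(u)$, and pass to the coordinates $\tilde x=D^{-1}B^{-1}x$ and $\tilde s=DB^Ts$. This preserves inner products $x^Ts$.

Perform Gauss–Jordan elimination on $(EB\mid FB^{-T}\mid d)$, row by row. In each row, use measurements to choose a pivot among the first $2n$ columns whose scaled absolute value is largest up to a factor of $2$. All quotients measured are admissible, since the entries are quotients of minors.

The scaled system becomes $E'\tilde x+F'\tilde s=d'$, where $(E'\mid F')$ contains an identity submatrix. Its entries are at most $3^n$ in absolute value, since a pivot step at most triples the bound on earlier pivot rows. If $d'\ne\mathbf 0$, let $d''$ be $d'$ divided by the absolute value of an entry that is largest up to a factor of $2$. Otherwise let $d''=\mathbf 0$. Measurements give approximations of $E'$, $F'$, and $d''$.

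Put $\xi=\tilde x+\tilde s$ and $\zeta=\tilde x-\tilde s$. Monotonicity implies that $E'-F'$ is invertible and that

$$S=-(E'-F')^{-1}(E'+F')$$

has norm at most $1$. For any row vector $y$,

$$2\|y\|^2\le\|y(E'+F')\|^2+\|y(E'-F')\|^2\le2\|y(E'-F')\|^2.$$

Thus $\|(E'-F')^{-1}\|\le1$. So we can approximate $S$ and $r=2(E'-F')^{-1}d''$. Either $r=\mathbf 0$ or $2^{-O(n)}\le\|r\|\le2^{O(n)}$.

Let $T_k$ be the matrix whose first $k$ rows are those of $u_kD^{-1}B^{-1}$ and whose other rows are zero. It agrees with $u_kD^{-1}B^{-1}$ on $V_k$. It involves only ratios $u_k/u_l\le1$, so it can also be approximated.

*The scaled target.* Let $(\bar x,\bar s)$ be the target in the scaled coordinates, divided by $\rho$. Then

$$\bar x=\sum_i\bar x_i,\qquad \bar x_i=\frac{\mu_i}{\rho u_{k(i)}}T_{k(i)}v_i,$$

and all these scalar coefficients are at most $1$.

Expand $B_k$ in the basis $g_1,\dots,g_n$, and let $j$ be the last index used. Then $k'(j)\le k$ and $|B_k^Ts^*|\le n\Gamma^n\kappa_j$. Hence $\|\bar s\|_\infty\le n\Gamma^n$. Also

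$$\bar s^TT_kw=u_k\,w^Ts^*/\rho\quad\text{for }w\in V_k. \tag{3.1}$$

With $\bar\xi=\bar x+\bar s$, we have $\bar x-\bar s=S\bar\xi+\bar\tau r$ for some $\bar\tau>0$ if $r\neq\mathbf 0$. If $r=\mathbf 0$, take $\bar\tau=0$. Put $\bar z=(\bar\xi,\bar\tau)$.

Choose $H=(2n\Gamma)^{O(n)}$ exceeding $n\Gamma^{n+1}$, the norms of $r$ and the $T_k$, and the resulting bound on $\|\bar z\|+1$. Write $O^*(\delta)$ for a quantity of absolute value at most $H^{O(1)}\delta$, with an absolute constant in the exponent. Let $\varepsilon=H^{-c_2}$ for a sufficiently large absolute constant $c_2$.

Compute short approximations $\hat S,\hat r,\hat T_k$ with error at most $\varepsilon^3$ in norm. We can ensure $\|\hat S\|\le1$ by slightly shrinking a more accurate approximation.

*A convex set containing the target.* For $z=(\xi,\tau)$, define

$$x(z)=\tfrac12(\xi+\hat S\xi+\tau\hat r),\qquad s(z)=\xi-x(z),\qquad \sigma(z)=2\hat r^T\hat S\xi+\tau\|\hat r\|^2.$$

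Let $W=I-\hat S^T\hat S$, which is positive semidefinite. Expansion gives

$$2\big(x(z)^Ts(z')+x(z')^Ts(z)\big)=\xi^TW\xi'-\tfrac12\big(\tau\sigma(z')+\tau'\sigma(z)\big). \tag{3.2}$$

Let $\Omega$ be the set of $z$ satisfying

$$\|z\|\le H,\qquad \tau\ge-\varepsilon,\qquad \sigma(z)\ge-\varepsilon,\qquad \xi^TW\xi\le(\tau+\varepsilon)(\sigma(z)+\varepsilon).$$

This is a convex set given by second-order cone constraints, and it has a polynomial separation routine. Apply the Cauchy–Schwarz and arithmetic–geometric mean inequalities to $\xi^TW\xi'$ in (3.2). We obtain

$$x(z)^Ts(z')+x(z')^Ts(z)\le O^*(\varepsilon)\quad\text{for all }z,z'\in\Omega. \tag{3.3}$$

Identity (3.2) also holds for the exact data. Since $\bar x^T\bar s\le0$, it gives $\bar\xi^TW\bar\xi\le\bar\tau\sigma(\bar z)$ and $\sigma(\bar z)\ge0$ for those data. The additions of $\varepsilon$ in the definition of $\Omega$ provide slack of order $\varepsilon^2$, while rounding costs $O^*(\varepsilon^3)$. Thus $\Omega$ contains the ball $\mathcal B$ of radius $\varepsilon^3$ about $\bar z$.

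*A test.* For $\Lambda\in\{X,C\}$, put

$$P_\Lambda=\Big\{\sum_k\hat T_kw_k:\ w_k\in\operatorname{cone}(\Lambda)\cap V_k,\ \|w_k\|_\infty\le n\Delta\Big\}.$$

The points $\bar x$, $\bar x_i$, and $\bar x-\bar x_i$ are within $O^*(\varepsilon^3)$ of $P_X$. By (3.1), $\bar s^Tx'\ge-O^*(\varepsilon^3)$ for all $x'\in P_C$.

Given $k$ and an integer $w\in V_k$ with $\|w\|\le\Gamma$, run Lemma 2.1 with radius $H$ and width $\varepsilon^3$. A query $z$ is accepted if it passes the following three checks.

1. Check that $z\in\Omega$ and $s(z)^T\hat T_kw\ge1/16$.
2. Use Lemma 2.6 to find a point of $P_C$ within $\varepsilon$ of $x(z)$ in the maximum norm. If it returns a Farkas vector instead, this vector gives an inequality violated by $z$. The inequality holds for every $z'$ with $x(z')$ within $\varepsilon$ of $P_X$.
3. Use Lemma 2.6 to look for $x'\in P_C$ with $s(z)^Tx'\le-\varepsilon$. If it finds one, the check fails, and we use the inequality $s(z')^Tx'>-\varepsilon$. Otherwise $s(z)^Tx'>-\varepsilon$ on all of $P_X$.

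A failed check yields a violated affine inequality, and we cut along it. If its linear part is zero, no point satisfies it and we stop without acceptance.

If $\bar s^TT_kw\ge1/8$, the whole ball $\mathcal B$ satisfies all these inequalities. So a test that ends without acceptance proves that $\bar s^TT_kw<1/8$.

Suppose instead that $z$ is accepted. Check 2 gives $x(z)^T\bar s\ge-O^*(\varepsilon)$. Then (3.3), with $z'=\bar z$, gives $s(z)^T\bar x\le O^*(\varepsilon)$. By check 3, both $s(z)^T\bar x_i$ and $s(z)^T(\bar x-\bar x_i)$ are at least $-O^*(\varepsilon)$. Hence $s(z)^T\bar x_i=O^*(\varepsilon)$ for every $i$. There is therefore an absolute constant $c_3$, independent of $c_2$, such that

$$|s(z)^T\hat T_kv_i|\le H^{c_3}\varepsilon\quad\text{whenever }k(i)=k\text{ and }\mu_i/u_k\ge\rho/8. \tag{3.4}$$

*The subspaces.* For each $k$, start with $Y_k=V_k$. Test $w$ and $-w$ for each vector $w$ of the stored basis of $Y_k$. If some $z$ is accepted, set

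$$Y_k:=\operatorname{red}\big(Y_k,\ \Delta\,\hat T_k^Ts(z)/(H^{c_3}\varepsilon)\big)$$

and repeat. By (3.4), property (a) is preserved. By check 1 and (2.2), the dimension drops, provided that $c_2$ is large enough.

After at most $n$ repetitions no test accepts. By (3.1), every basis vector $w$ of $Y_k$ then satisfies $u_k|w^Ts^*|<\rho/8$. A basis vector outside $Z_j$ has $|w^Ts^*|\ge\kappa_j$, by the choice of $g_j$. This proves (b). ∎

### 3.3 Algorithm

We maintain a list $\alpha_1,\dots,\alpha_l$ of admissible numbers and put

$$t=(1,\log|\alpha_1|,\dots,\log|\alpha_l|).$$

These logarithms are not computed. The sign of a short integer linear form in them is found by comparing two products, using repeated squaring. The list is kept *dissociated*: every nonzero combination of the $\log|\alpha_i|$ with coefficients in $\{0,\pm1\}$ has absolute value greater than $1$.

**Lemma 3.2** *A dissociated list has length $O(n^2\log(n\psi))$. Given an admissible $\alpha$, in polynomially many operations we can either certify that appending $\alpha$ keeps the list dissociated, or find a short rational linear form $\ell_\alpha$ with*

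$$\big|\log|\alpha|-\ell_\alpha(t)\big|\le2^{-3\psi}.$$

**Proof.** Multiply the $2^l$ subset products of the list by the product of all denominators. This gives values of integer polynomials of degree at most $l\psi$ and coefficient 1-norm at most $2^{l\psi}$. Their absolute values differ pairwise by factors greater than $2$.

There are at most $M=(l\psi+1)^{2n^2+n}$ monomials. So any $M+1$ of these polynomials satisfy a nontrivial integer relation with coefficients at most $2^{l\psi M}$ in absolute value. If $2^l>(M+1)(l\psi M+1)$, we can select $M+1$ values with successive ratios greater than $2^{l\psi M+1}$. The largest value occurring in their relation then outweighs all the others, a contradiction. This gives the bound on $l$.

For the second assertion, apply Lemma 2.3 to $(t,\log|\alpha|)$ with parameter $2^{O(l)}$, and normalize the first coordinate of the result to $1$. Apply Lemma 2.2 in $\mathbb R^{l+1}$, with the remaining coordinates as $g$ and with bound $l+2$.

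We obtain integer combinations of the $l+1$ logarithms whose coefficients and values are at most $2^{O(l)}$ in absolute value. They span all $\{0,\pm1\}$ combinations of absolute value at most $2$. If none of them involves $\alpha$, the extended list is dissociated. Otherwise take one that does, approximate its value by bisection, and solve for $\log|\alpha|$. ∎

Choose a short integer $M_1\ge10$ so large that $\sim_{M_1}$ preserves every comparison of an expression $\ell_\alpha(t)\pm q_k\pm q_l$ with a multiple of $2^{-3\psi}$ in $[-2\psi,2\psi]$. Constants are represented by the first coordinate of $t$. Put

$$M_2=(n+1)M_1^{n+1},\qquad M_3=(2n+1)M_2^{2n+1}.$$

**Algorithm 3.1**

**Input:** $E,F,d$, the integer $\varphi$, and the oracle for $K$.

**Output:** A subspace $Y$ and a set $C$ of columns.

Start with the empty list.

**repeat**

1. By Lemma 2.3, find a short rational $t'\sim_{M_3}t$ with first coordinate $1$.
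2. Run Algorithm 2.1 in $\mathcal L$, with $N=2n$ and the short bound $R$ specified in the proof below. Answer a query $p$ as follows.
   - Choose $B$ from the stored bases and weights $q_1\ge\dots\ge q_n$ such that $p(u)=\operatorname{span}\{B_k:q_k\ge u\}$.
   - Run the procedure of Lemma 3.1. When it asks for a measurement, apply Lemma 3.2 to $\alpha$. If $\alpha$ can be appended, append it and abandon the run of Algorithm 2.1. Otherwise answer with an approximation, to within $2^{-2\psi}$, of $\min\{2^{\ell_\alpha(t')\pm q_k\pm q_l},2^\psi\}$.
   - Return the scaling formed by the pairs $(Y_k,q_k+1)$ and $(V_k,q_k-1)$.

**until** a run is completed.

Return $Y=p(0)$, where $p$ is the scaling returned by that run, and all generated columns.

**Theorem 3.1** *Algorithm 3.1 makes polynomially many operations and oracle calls. Its output satisfies $x^*\in Y$ and $s^*\perp Y$ for every target $(x^*,s^*)$.*

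**Proof.** By Lemma 3.2 the number of runs is polynomial. Each run takes polynomially many operations by Theorem 2.1 and Lemma 3.1. Indeed, Lemma 2.4 shows that the measurements for each query are valid for some real weights, whether or not a target exists.

Consider the completed run and a target. Let $y$ be the vector of logarithms of the magnitudes of its features. By Lemma 2.4, there is $y'$ with

$$(t,y)\sim_{M_2}(t',y').$$

The conditions on $y'$ are linear inequalities in at most $2n$ unknowns with short coefficients. We can therefore choose $y'$ with $\|y'\|_\infty\le R_0$, for a short integer $R_0$ known in advance [18]. Give feature $f$ the demand $a_f=\lceil y'_f\rceil+R_0+1$, and let $R=2R_0+1$. We show that this hypothesis is consistent.

Consider a query $p$ with weights $q$. By Lemma 2.4 again, there is $\tilde q$ with

$$(t,y,\tilde q)\sim_{M_1}(t',y',q).$$

The weights $u_k=2^{\tilde q_k}$ are nonincreasing. By the choice of $M_1$, the answers supplied in step 2 are valid measurements for these weights. So Lemma 3.1 applies to them, although the algorithm never computes them.

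The deficits at $p$ are $a_i-q_{k(i)}$ for positive features and $a_j+q_{k'(j)}$ for negative features. Suppose that $a_i-q_{k(i)}>\Phi(p)-2$. Rounding changes differences of demands by less than $1$, and $\sim_{M_1}$ preserves the resulting comparisons. Hence $\mu_i/u_{k(i)}\ge\rho/8$, and $v_i\in Y_{k(i)}$. The deficit of this feature drops by at least $1$. Every other positive feature has deficit at most $\Phi(p)-2$, and its deficit increases by at most $1$.

In the same way, $a_j+q_k>\Phi(p)-2$ implies $Y_k\subseteq Z_j$. Thus a pair $(Y_k,q_k+1)$ not serving the negative feature $j$ has $a_j+q_k+1\le\Phi(p)-1$. A pair $(V_k,q_k-1)$ not serving it has $a_j+q_k-1\le\Phi(p)-1$.

So every answer decreases $\Phi$ by at least $1$. By Theorem 2.1, the subspace $Y$ serves all the features, which proves the assertion. ∎

Repeated squaring can produce long numbers. A small modification avoids this.

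**Lemma 3.3** *Algorithm 3.1 can be implemented so that, for rational data, all numbers have size polynomial in the input size and $\varphi$.*

**Proof.** Gaussian elimination produces numbers of polynomial size [7]. Apart from the products used in sign tests, all other numbers are short.

Let $\psi'\ge10\psi$ be a polynomial in $n$ and $\varphi$ bounding the sizes of all forms used in sign tests and of all $\ell_\alpha$. Before testing forms in a given vector of logarithms, determine whether some entry has absolute value at least $2^{\psi'}$. To do this, square $2$ repeatedly, at most $\psi'$ times, stopping once the result exceeds all the numbers $|\alpha_i|^{\pm1}$ involved.

If there is such an entry, then $2^{\psi'}$ is bounded by a polynomial in the input size and $\varphi$. The exact products then have polynomial size.

Otherwise compute every logarithm to within $2^{-3\psi'}$, by bisection on the exponent and the mantissa, and use these short approximations. Each of our forms changes by at most $2^{-\psi'}$. The margin between $1$ and $2$ in the proof of Lemma 3.2 preserves dissociation. The error in $\ell_\alpha$ is absorbed by one more bit of precision in its computation. The proof of Theorem 3.1 applies with the approximate vector in place of $t$. ∎

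We now come to the main result. Its proof uses the theorem of OpenAI [16], also proved in [13, Theorem 1]: an explicit linear program with real data can be solved in strongly polynomial time, with a certificate of optimality, infeasibility, or unboundedness.

**Theorem 3.2** *There are deterministic strongly polynomial algorithms for (2.1) with the following guarantees.*

*(a) Let $Q=0$, and do not assume (I). The algorithm does one of the following: it proves that there is no feasible solution in $\operatorname{cone}(X)$; it proves that (2.1) is unbounded; or it finds a feasible solution of (2.1) that is at least as good as every feasible solution in $\operatorname{cone}(X)$.*

*(b) Let $Q$ be any positive semidefinite matrix, and assume (I). The algorithm finds an optimal solution of (2.1).*

**Proof.** We may assume that $Ax=b$ is solvable.

(a) Run Algorithm 3.1 on $\mathcal M(0,\mathbf 0)$ and on $\mathcal M(0,c)$. Let $C$ contain the columns of both runs. Solve the explicit linear program

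$$\min\{c^Tx:Ax=b,\ x\in\operatorname{cone}(C)\}. \tag{3.5}$$

Its feasible solutions belong to $K$. So if (3.5) is unbounded, then (2.1) is unbounded. Let $x^*\in\operatorname{cone}(X)$ satisfy $Ax^*=b$.

If (3.5) were infeasible, Farkas' lemma would give $s^*=-A^Ty$, nonnegative on $C$, with $b^Ty>0$. If its optimal value exceeded $c^Tx^*$, duality would give $s^*=c-A^Ty$, nonnegative on $C$, with $b^Ty>c^Tx^*$.

In either case $(x^*,s^*)$ would be a target of the corresponding run with $(x^*)^Ts^*<0$. This contradicts Theorem 3.1. The result of (3.5) therefore gives the required answer.

(b) Run Algorithm 3.1 on $\mathcal M(Q,c)$. Let $x^*\in\operatorname{cone}(X)$ be optimal for (2.1). It is also optimal when $K$ is replaced by the polyhedral cone $\operatorname{cone}(X\cup C)\subseteq K$. The optimality conditions for that cone give $s^*$ such that $(x^*,s^*)$ is a target.

By Theorem 3.1, $x^*\in Y$ and $s^*\perp Y$. Hence $x^*$ minimizes the objective over the affine space $\{x\in Y:Ax=b\}$. Find a minimizer $x'$ over this space by solving a linear system. Any two minimizers of a convex quadratic function over an affine space have the same values of $Qx$ and of $c^Tx$. Thus $x^*$ satisfies

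$$Ax=b,\qquad Qx=Qx',\qquad c^Tx=c^Tx'.$$

Apply (a) to these equations with zero objective. It returns a solution in $K$. This solution has the same objective value as $x^*$. ∎

Part (a) extends Corollary 3.1 of [3], which finds a solution of a linear relaxation that is at least as good as every integer solution. Here the relaxation can be any closed convex cone with a separation oracle. The comparison is with all combinations of its small integer vectors that satisfy the side constraints.

For rational polyhedra no condition on optimal solutions remains.

**Corollary 3.1** *Let $P\subseteq\mathbb R^n$ be a polyhedron defined by rational inequalities, each of size at most $\varphi$, and given by a separation or a linear optimization oracle. For arbitrary real $A,b,c$ and real positive semidefinite $Q$, the problem*

$$\min\{\tfrac12x^TQx+c^Tx:Ax\le b,\ x\in P\}$$

*can be solved, or shown to be infeasible or unbounded, in strongly polynomial time.*

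**Proof.** By [10], we can test whether $P$ is empty and, if it is not, separate over

$$K=\operatorname{cl}\operatorname{cone}(\{1\}\times P)\times\mathbb R^m_+.$$

This cone is generated by integer vectors of polynomial size. So $K=\operatorname{cone}(X)$ after a polynomial increase of $\varphi$. Fixing the first coordinate to $1$ and using the last $m$ coordinates as slacks gives a problem of the form (2.1).

Theorem 3.2(a) decides feasibility. It also decides whether there is a recession direction $x$ with $Qx=\mathbf 0$ and $c^Tx=-1$. A feasible convex quadratic program over a polyhedron is unbounded if such a direction exists, and attains its minimum otherwise. In the latter case (I) holds, and we apply Theorem 3.2(b). ∎

## 4 Conclusions

We obtained a strongly polynomial algorithm for linear and convex quadratic optimization over a closed convex cone given by a separation oracle, with arbitrary real linear constraints. It requires an optimal solution that is a nonnegative combination of small integer vectors of the cone. This covers all well-described polyhedra. The underlying search works in any lattice of polynomial height with efficient operations and an efficiently computable rank.

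The degree of the running time is very large, and we have not tried to reduce it. The algorithm does not verify condition (I). The results do not cover general semidefinite programs, or polyhedra with exponentially many unrelated real right-hand sides, such as polymatroids of arbitrary real-valued functions.
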